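# The Minimax Regret of Load Flattening by Real-Time Pricing When the Mean Load Responds to Prices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Performance limits are established for online pricing that keeps an aggregate load close to its own mean. The $O(\sqrt T)$ regret bound of Kim and Giannakis measures every competing price against the mean produced by the algorithm. Here each price is measured against the mean that it would have produced itself. With the running average, the regret is then linear, unless the sparsity penalty is so large that never adjusting prices is essentially optimal. The main result concerns an exponentially weighted mean with window $2\le W\le T/7$. For $K$ consumers with bounded loads and elasticities, box-constrained prices, full information and no price penalty, the minimax regret over $T$ slots is $\min\{T,\,(KW)^{4/5}T^{1/5},\,KW^2\}$ up to logarithmic factors. The lower bound uses oblivious consumers against whom no causal policy improves, in expectation, on leaving prices unchanged. The last term is attained by an algorithm that pays for its price changes out of the volatility of the load.**

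## I. Introduction

Demand response uses prices to move electricity consumption from peaks to valleys. Since the responsiveness of consumers is not known in advance, it has to be learned during operation. Logarithmic regret was obtained for time-invariant stochastic demand models in [2], [3]. Kim and Giannakis [1] allowed loads and elasticities to vary adversarially, and used online convex optimization (OCO) to reduce the squared deviation of the load from its running mean. They proved regret $O(\sqrt T)$ with full information and $O(T^{3/4})$ with bandit feedback.

In those bounds the running mean is treated as data, common to the algorithm and the benchmark. However, a different price would have produced a different mean. Comparing how flat the two load curves are therefore requires policy regret [4], for a cost with memory.

Variance-type objectives were studied in [5], where no-regret learning was shown to be impossible for the Sharpe ratio and the mean-variance criterion, but possible for a localized version of the latter. For general convex costs with bounded or fading memory, the optimal dependence on the horizon is $\sqrt T$ [6], [7]. Faster rates are available under strong convexity [6], [8], which a rank-one quadratic cost lacks.

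The closest results concern exp-concave costs with memory [9], [10]. Simchowitz [10] showed that the usual analysis, which adds Euclidean movement to ordinary regret, gives $T^{1/3}$ up to logarithms and cannot do better. He also obtained logarithmic regret when the memory acts through an invertible filter. Subtracting a mean is a filter that vanishes at zero frequency, so that result does not apply here.

In this work, the minimax regret for this filter is determined up to logarithmic factors, jointly in the horizon, the window and the number of consumers. The setting has bounded data, full information and no price penalty. Two findings stand out.

- For a fixed window, the regret is $O(\log^2T)$. Thus the $T^{1/3}$ barrier can be passed without invertibility.
- The cost of a window $W$ is eventually quadratic in $W$, although a feedback delay of $W$ slots costs only a factor $W$. The regret grows as $T^{1/5}$ throughout $KW\lesssim T\lesssim KW^6$, and only then levels off.

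Sec. II gives the model, and Sec. III defines the regret and states the main result. Pricing algorithms are developed in Sec. IV, and the matching lower bound in Sec. V. Sec. VI concludes.

## II. Problem Formulation

At the start of slot $t=1,\dots,T$, a utility posts price adjustments $\mathbf p_t\in\mathcal P:=[-1,1]^K$. As in [1], the aggregate load is
$$y_t=l_t-\boldsymbol\theta_t^\top\mathbf p_t \tag{1}$$
where $l_t$ is the base load and $\boldsymbol\theta_t$ collects the elasticities. Both are revealed at the end of the slot. A sequence is *admissible* if $\boldsymbol\theta_t\ge\mathbf 0$ and $|l_t|+\|\boldsymbol\theta_t\|_1\le1$ for all $t$. Loads are measured from a nominal level, so $l_t$ may be negative.

The mean load starts at $m_0=0$ and obeys
$$m_t=m_{t-1}+\gamma_tx_t,\qquad x_t:=y_t-m_{t-1}. \tag{2}$$
The *running average* of [1] has $\gamma_t=1/t$. The *mean with window* $W$, an integer, has $\gamma_t=\gamma:=1/W$. For weights $\lambda,\mu\ge0$, the total cost is
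$$\mathcal C(\mathbf p_1,\dots,\mathbf p_T)=\sum_{t=1}^T\Big[\tfrac12(y_t-m_t)^2+r(\mathbf p_t)\Big],\qquad r(\mathbf p):=\lambda\|\mathbf p\|_1+\tfrac\mu2\|\mathbf p\|_2^2. \tag{3}$$

**Remark 1.** The upper bounds of Sec. IV hold, with the same proofs, for any compact convex $\mathcal P\subset[-1,1]^K$ containing $\mathbf 0$. Fairness and sparsity can therefore also be imposed through norm constraints.

## III. Online Convex Optimization Approach

### A. Regret When the Mean Responds to Prices

Define
$$R:=\mathcal C(\mathbf p_1,\dots,\mathbf p_T)-\min_{\mathbf p\in\mathcal P}\mathcal C(\mathbf p,\dots,\mathbf p) \tag{4}$$
where both terms use the same $\{l_t,\boldsymbol\theta_t\}$, but each uses its own mean. Let $R^*$ be the infimum, over possibly randomized algorithms, of the supremum of $\mathbb E[R]$ over admissible sequences. Write $\mathbf e_k$ for the $k$-th canonical vector.

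A two-phase argument in the spirit of [5] shows why a window is needed.

**Proposition 1:** *Consider the running average, with $T$ even. If $\lambda<1/4$, then*
$$R^*\ge\frac{(1-4\lambda)^2}{8(1+4\mu)}\,T-2\ln T. \tag{5}$$
*If $\lambda\ge1/4$, then $\mathbf p_t\equiv\mathbf 0$ has $R\le2\ln T$.*

*Proof:* Let $V:=\sum_t(y_t-m_T)^2$. The usual variance recursion gives $V=\sum_t(1-1/t)x_t^2$, while $y_t-m_t=(1-1/t)x_t$. Since $|x_t|\le2$, the quantity $\sum_t(y_t-m_t)^2$ lies in $[V-4\ln T,V]$.

Take $(l_t,\boldsymbol\theta_t)=(0,\mathbf e_1)$ in the first half of the horizon and $(s,\mathbf 0)$ in the second, where $s$ is a uniform random sign. Let $\bar p$ be the average price of consumer 1 in the first half. Then $V\ge T(s+\bar p)^2/4$. As $\bar p$ is independent of $s$, the expected cost is at least $T/8-2\ln T$. The fixed price $-s\rho\mathbf e_1$ costs at most $T[(1-\rho)^2/8+\lambda\rho+\mu\rho^2/2]$. Choosing $\rho=(1-4\lambda)/(1+4\mu)$ gives (5).

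For the second claim, fix a consumer, with elasticities $\theta_t$ of average $\bar\theta$. Their empirical covariance with $l_t$ has magnitude at most $T^{-1}\sum_t(1-\theta_t)|\theta_t-\bar\theta|$. Suppose that a fraction $q>0$ of the slots have $\theta_t>\bar\theta$, with average $b$; otherwise the covariance is zero. By Jensen's inequality these slots contribute at most $(1-b)q(b-\bar\theta)$. The others contribute at most $q(b-\bar\theta)$. Since $\bar\theta\ge qb$, the total is at most $b(2-b)q(1-q)\le1/4$. Hence a fixed price $\mathbf p$ lowers $V/2$ by at most $T\|\mathbf p\|_1/4\le Tr(\mathbf p)$. ■

From now on the mean has window $W$. The main result follows from Propositions 2–4 below.

**Theorem 1:** *There are absolute constants $c,C>0$ such that, for $\lambda=\mu=0$, $K\ge1$ and $2\le W\le T/7$,*
$$c\min\Big\{T,(KW)^{\frac45}T^{\frac15},\frac{KW^2}{\ln(KW)}\Big\}\le R^*\le C\min\Big\{T,(KW\ln T)^{\frac45}T^{\frac15},KW^2\ln^2T\Big\}. \tag{6}$$

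### B. Dealing with Memory

Since $y_t-m_t=(1-\gamma)x_t$ and $(1-\gamma)^2/2\in[1/8,1/2]$, the cost may be rescaled to
$$\sum_{t=1}^T\big[x_t^2+r(\mathbf p_t)\big] \tag{7}$$
with $\lambda$ and $\mu$ rescaled accordingly. This form is used in the rest of the paper.

Let $M_t$ and $\mathbf n_t$ be the means of $l_t$ and $\boldsymbol\theta_t$, formed as in (2). Set $\xi_t:=l_t-M_{t-1}$ and $\mathbf g_t:=\boldsymbol\theta_t-\mathbf n_{t-1}$, so that $\mathbf n_t-\mathbf n_{t-1}=\gamma\mathbf g_t$. A fixed price $\mathbf p$ has mean load $M_t-\mathbf n_t^\top\mathbf p\in[-1,1]$ and deviation $x_t(\mathbf p):=\xi_t-\mathbf g_t^\top\mathbf p$. Admissibility gives
$$|y_t|,\ |m_t|,\ \|\mathbf n_t\|_1\le1,\qquad |x_t|,\ \|\mathbf g_t\|_1\le2 .$$

The effect of past prices is captured by the *mismatch*
$$\varepsilon_t:=x_t-x_t(\mathbf p_t)=M_{t-1}-\mathbf n_{t-1}^\top\mathbf p_t-m_{t-1}\in[-2,2].$$
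With $\varepsilon_0=0$ and $\mathbf p_0=\mathbf 0$, it follows from (2) that
$$\varepsilon_t=(1-\gamma)\varepsilon_{t-1}+f_t,\qquad f_t:=\mathbf n_{t-1}^\top(\mathbf p_{t-1}-\mathbf p_t). \tag{8}$$
Put $x_t:=0$ and $m_t:=m_T$ for $t>T$. Unrolling (8) yields
$$\sum_tx_t\varepsilon_t=\sum_tf_tY_t,\qquad Y_t:=\sum_{i\ge0}(1-\gamma)^ix_{t+i}. \tag{9}$$
Thus $Y_t$ is the unit cost of a price change in slot $t$. For every interval $I$,
$$Y_t=x_t+(1-\gamma)Y_{t+1},\qquad|Y_t|\le2W,\qquad\Big|\sum_{t\in I}Y_t\Big|\le2W^2. \tag{10}$$
The last bound holds because $x_t=W(m_t-m_{t-1})$ telescopes.

## IV. Real-Time Price Setting

### A. Following the Leader in Epochs

Both algorithms divide the horizon into consecutive epochs $I_1,\dots,I_J$. Given a parameter $B$, set $\mathbf q_{-1}=\mathbf q_0=\mathbf 0$ and
$$\mathbf q_j:=\arg\min_{\mathbf p\in\mathcal P}F_j(\mathbf p),\qquad F_j(\mathbf p):=B\|\mathbf p\|_2^2+\sum_{t\in I_1\cup\dots\cup I_j}\big[x_t(\mathbf p)^2+r(\mathbf p)\big]. \tag{11}$$
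During epoch $j$, the price moves between the two most recent leaders:
$$\mathbf p_t=(1-\alpha_t)\mathbf q_{j-2}+\alpha_t\mathbf q_{j-1}. \tag{12}$$
Here $\alpha_t$ rises from $0$ by increments $\Delta\alpha_t\ge0$, and equals $1$ in the last slot of the epoch. The final epoch may be cut short. With $\mathbf d_j:=\mathbf q_{j-2}-\mathbf q_{j-1}$, the *switching cost* of epoch $j$ is
$$S_j:=\sum_{t\in I_j}f_tY_t,\qquad f_t=\Delta\alpha_t\,\mathbf n_{t-1}^\top\mathbf d_j .$$

Let $\mathbf G_j:=\sum_{t\in I_j}\mathbf g_t\mathbf g_t^\top$ and $\mathbf A_j:=B\mathbf I+\sum_{i=1}^j\mathbf G_i$, with $\mathbf A_{-1}=\mathbf A_0=B\mathbf I$. Define $\delta_j:=\|\mathbf q_j-\mathbf q_{j-1}\|_{\mathbf A_{j-1}}$, where $\|\mathbf v\|_{\mathbf A}^2:=\mathbf v^\top\mathbf A\mathbf v$. Let $\nu_j$ be the largest eigenvalue of $\mathbf A_{j-2}^{-1}\mathbf G_j$. Then
$$\|\mathbf d_j\|_2\le\delta_{j-1}/\sqrt B,\qquad\sum_{t\in I_j}(\mathbf g_t^\top\mathbf d_j)^2\le\nu_j\delta_{j-1}^2. \tag{13}$$

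The next lemma adapts the be-the-leader and log-determinant arguments of [11], [12].

**Lemma 1:** *Let $B\ge\max\{W,4\}$ and $b_0,b_1\ge0$. Suppose that*

*(a) $\sum_{t\in I_j}x_t^2\le B$ for all $j$;*

*(b) $S_j\le b_0+(b_1+\sqrt{B\nu_j})\,\delta_{j-1}$ for all $j$;*

*(c) $\sum_tr(\mathbf p_t)\le\sum_j|I_j|\,r(\mathbf q_j)$.*

*Then*
$$R\le51BK\log_2(1+T)+J(2b_0+4b_1^2). \tag{14}$$

*Proof:* Optimality of $\mathbf q_{j-1}$ implies $F_{j-1}(\mathbf q_j)\ge F_{j-1}(\mathbf q_{j-1})+\delta_j^2$. Also, $F_J(\mathbf q_J)$ exceeds the benchmark cost by at most $BK$. Summing over $j$ and using (c) and (9) gives $R\le BK+\sum_j(R_j-\delta_j^2)$, where
$$R_j:=\sum_{t\in I_j}\big[x_t^2-x_t(\mathbf q_j)^2-2x_t\varepsilon_t\big]+2S_j .$$

Two bounds on $R_j$ are available. First, $\sum_{I_j}|f_t|\le2$. Hence $|S_j|\le4W$ by (10), and $\sum_{I_j}|\varepsilon_t|\le4W$ by (8). This gives $R_j\le B+24W\le25B$.

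Second,
$$x_t^2-x_t(\mathbf q_j)^2\le2x_t\big(x_t-x_t(\mathbf q_j)\big)=2x_t\varepsilon_t+2x_t\mathbf g_t^\top(\mathbf q_j-\mathbf p_t),$$
and $\mathbf q_j-\mathbf p_t=(\mathbf q_j-\mathbf q_{j-1})-(1-\alpha_t)\mathbf d_j$. Since $\mathbf G_j\preceq\nu_j\mathbf A_{j-2}\preceq\nu_j\mathbf A_{j-1}$, the Cauchy–Schwarz inequality together with (a) and (b) yields
$$\begin{aligned}R_j&\le2b_0+2\sqrt{B\nu_j}\,\delta_j+(2b_1+4\sqrt{B\nu_j})\,\delta_{j-1}\\&\le2b_0+4b_1^2+18B\nu_j+\tfrac12(\delta_j^2+\delta_{j-1}^2).\end{aligned}$$

Use the first bound when $\nu_j>1$ and the second otherwise. As $\delta_0=0$,
$$R\le BK+25B\sum_j\min\{\nu_j,1\}+J(2b_0+4b_1^2).$$
Finally, $\min\{\nu_j,1\}\le\log_2(1+\nu_j)\le\log_2(\det\mathbf A_j/\det\mathbf A_{j-2})$. These terms sum to at most $2K\log_2(1+4T/B)$, which proves (14). ■

### B. Long Window Case

By (10), the unit costs $Y_t$ largely cancel over a long interval. Moving the price at constant speed exploits this.

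**Proposition 2:** *For $W,T\ge2$ and any $\lambda,\mu\ge0$, there is a deterministic algorithm with*
$$R=O\big(\min\{T,(KW\ln T)^{4/5}T^{1/5}\}\big)$$
*on every admissible sequence. The implied constant is absolute.*

*Proof:* Let $\Lambda:=K\log_2(1+T)$. If $T<W\Lambda$, use $\mathbf p_t\equiv\mathbf 0$, which has $R\le4T$. Otherwise let $h:=\lceil(W^4T/\Lambda)^{1/5}\rceil$, so that $W\le h\le T$. Use epochs of $h$ slots, with $\Delta\alpha_t=1/h$ and $B=4h$.

Condition (a) is immediate. For (c), apply convexity of $r$ to (12). Each $r(\mathbf q_j)$ with $1\le j<J$ receives total weight at most $h$, and $r(\mathbf 0)=0$. For (b), summation by parts with (10) and (13) gives
$$S_j\le\frac{2W^2}{h}\Big(\|\mathbf d_j\|_2+\gamma\sum_{t\in I_j}|\mathbf g_t^\top\mathbf d_j|\Big)\le\big(W^2h^{-3/2}+\sqrt{B\nu_j}\big)\delta_{j-1}.$$
Lemma 1 now gives $R=O(h\Lambda+TW^4/h^4)=O((W\Lambda)^{4/5}T^{1/5})$. ■

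### C. Short Window Case

To remove the polynomial dependence on $T$, switching must be made almost free. Observe that $x_t\varepsilon_t=W\varepsilon_t(m_t-m_{t-1})$. This is the loss of a trader who is short $W\varepsilon_t$ units of an asset priced at $m_t$.

The asset price stays in $[-1,1]$. A trading rule generated by a concave function can therefore grow its wealth exponentially in the quadratic variation of $m_t$. This principle comes from stochastic portfolio theory [13]; see also [14].

The algorithm in Table I sets the speed of the price so that the mismatch created in the epoch follows such a rule. It starts with negligible wealth, and completes the switch once the gains cover the remaining move.

**TABLE I. Pricing algorithm for the short window case.**

1. Set $B=26W^2\ln(2T)+8$ and $j=1$.
2. Start epoch $j$, and number its slots $t=1,2,\dots$, so that $m_0$ and $\mathbf n_0$ now denote the current means. Set $\alpha_0=a_0=0$ and $Z_0=W^2/T$. Choose $s\in\{-1,1\}$ with $s\,\mathbf n_0^\top\mathbf d_j\ge0$.
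3. In slot $t$, compute
$$a_t=\gamma Z_{t-1}(2+sm_{t-1}),\qquad\varphi_t=a_t-(1-\gamma)a_{t-1},\qquad w_t=s\,\mathbf n_{t-1}^\top\mathbf d_j .$$
4. If $\varphi_t<(1-\alpha_{t-1})w_t$, set $\alpha_t=\alpha_{t-1}+\varphi_t/w_t$. Otherwise set $\alpha_t=1$.
5. Post the price (12), observe the feedback, and set $Z_t=Z_{t-1}(1+\gamma^2x_t^2/22)$.
6. If $\alpha_t<1$, go to line 3 for the next slot. Otherwise compute $\mathbf q_j$ from (11), increase $j$, and go to line 2.

**Proposition 3:** *For $\lambda=\mu=0$ and $W,T\ge2$, the algorithm in Table I has $R=O(KW^2\ln^2T)$ on every admissible sequence.*

*Proof:* Condition (c) of Lemma 1 is trivial. To check (a) and (b), fix an epoch with slots $1,\dots,\tau$, and let $\psi_t:=2+sm_t\in[1,3]$.

*Cost within the epoch.* Since $Z_t$ is nondecreasing, for $t\ge2$,
$$\varphi_t\ge\gamma Z_{t-1}\big[\psi_{t-1}-(1-\gamma)\psi_{t-2}\big]=\gamma^2Z_{t-1}(2+sy_{t-1})\ge\gamma^2Z_{t-1}.$$
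Also $\varphi_1\ge\gamma^2Z_0$. Hence, whenever the test in line 4 succeeds, $w_t>0$ and $\alpha_{t-1}<\alpha_t<1$. The algorithm therefore has the form required by (12).

Success also implies $\gamma^2Z_{t-1}<w_t\le2$. Because $\ln(1+u/22)\ge u/26$ for $u\in[0,4]$, it follows that $\sum_{i<t}x_i^2\le26W^2\ln(2T)$. The test succeeds for all $t<\tau$, and the last two slots add at most $8$. This proves (a).

*The last move.* For $t<\tau$, line 4 gives $f_t=s\varphi_t$. In the last slot $f_\tau=s\varphi'$, where $\varphi':=\min\{\varphi_\tau,(1-\alpha_{\tau-1})w_\tau\}$. This also covers an epoch that is cut short by the horizon.

If $\varphi'<0$, then $\tau\ge2$ and $w_\tau<0<w_{\tau-1}$. In that case (13) gives
$$|\varphi'|\le|w_\tau-w_{\tau-1}|=\gamma|\mathbf g_{\tau-1}^\top\mathbf d_j|\le\gamma\sqrt{\nu_j}\,\delta_{j-1}.$$
In all cases, $a':=(1-\gamma)a_{\tau-1}+\varphi'$ lies between $-\gamma\sqrt{\nu_j}\,\delta_{j-1}$ and $a_\tau\le3\gamma Z_{\tau-1}$. The first two relations in (10) now yield
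$$S_j=\sum_{t<\tau}sa_tx_t+sa'Y_\tau\le\sum_{t<\tau}sa_tx_t+6Z_{\tau-1}+2\sqrt{\nu_j}\,\delta_{j-1}. \tag{15}$$

*Gains from volatility.* Define the wealth $U_t:=Z_t(11-\psi_t^2/2)$, which lies in $[6Z_t,11Z_t]$. Line 5 gives $U_t\le Z_{t-1}(11-\psi_t^2/2+\gamma^2x_t^2/2)$. Since $\psi_t-\psi_{t-1}=s\gamma x_t$,
$$sa_tx_t=Z_{t-1}\psi_{t-1}(\psi_t-\psi_{t-1})=\tfrac12Z_{t-1}\big(\psi_t^2-\psi_{t-1}^2-\gamma^2x_t^2\big)\le U_{t-1}-U_t .$$
The sum in (15) is thus at most $11Z_0-6Z_{\tau-1}$, and
$$S_j\le11W^2/T+2\sqrt{\nu_j}\,\delta_{j-1}.$$
So (b) holds with $b_0=11W^2/T$ and $b_1=0$. As $J\le T$, Lemma 1 completes the proof. ■

**Remark 2.** For the cost (7), this proof remains valid when $W=1$. It then gives regret $O(K\ln^2T)$ for the ramping cost $\sum_t(y_t-y_{t-1})^2$, with $y_0=0$.

**Remark 3.** Propositions 2 and 3 hold for each individual sequence. They therefore cover consumers who react to the posted prices, with the benchmark evaluated on the realized $\{l_t,\boldsymbol\theta_t\}$.

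## V. Performance Limits

A lower bound faces an obstacle. A bounded load that keeps fluctuating must revert to its mean, and a causal policy can use this predictability to beat every fixed price.

The construction in the Appendix removes this advantage by correlating the elasticity slightly with the load noise. The correlation is chosen so that the zero price is exactly optimal among causal policies. It has size $(W/h)^2$ and persists for about $h$ slots. Over $h^5/W^4$ slots, its fluctuations give a price chosen in hindsight an advantage of order $h$.

**Lemma 2:** *Let $\lambda=\mu=0$ and $W\ge2$. Take integers $h\ge6W$, $N\ge1$ and $1\le K'\le K$, and put $\omega:=W/h$ and $T_0:=K'Nh$. Suppose that*

*(a) $T_0+W\le T$;*

*(b) $(6\omega)^{-2}\le N\le2\omega^{-4}$;*

*(c) either $h=6W$ or $h\ln(4T_0)\le18W^2$.*

*Then $R^*\ge cK'W\omega\sqrt N$ for an absolute constant $c>0$.*

*Proof:* See Appendix.

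**Proposition 4:** *For $\lambda=\mu=0$ and $2\le W\le T/7$, the lower bound in (6) holds.*

*Proof:* Let $h_0:=\min\{(W^4T/(3K))^{1/5},\,W^2/\ln(KW)\}$. It suffices to show that $R^*=\Omega(\min\{T,Kh_0\})$.

If $h_0<6W$, apply Lemma 2 with $h=6W$, $N=1$ and $K'=\min\{K,\lfloor T/(7W)\rfloor\}$. This gives $R^*=\Omega(\min\{T,KW\})$, which is enough.

If $h_0\ge6W$, take $h=\lfloor h_0\rfloor$, $N=\lceil\omega^{-4}\rceil$ and $K'=K$. Then $T_0\le2Kh^5/W^4\le2T/3$, so (a) and (b) hold. Moreover $W\ge6\ln(KW)>4$, so $h\le W^2$ and $4T_0\le8KW^6\le(KW)^9$. This gives (c). Lemma 2 yields $R^*\ge cKh$. ■

For fixed $K$, no price penalty and $W\approx T^a$ with $0<a<1$, Theorem 1 gives
$$R^*=T^{\min\{2a,\ (1+4a)/5\}}$$
up to logarithmic factors. The exponent changes slope at $a=1/6$. The $\sqrt T$ rate of [1] can be retained for the regret (4), up to logarithms, exactly when $a\le3/8$.

**Remark 4.** The lower bounds also apply when only the aggregate load is observed. In particular, the $T^{3/4}$ rate of [1] cannot hold for (4) when $a>11/16$. No matching upper bound is claimed for that feedback.

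## VI. Conclusion

The regret of load flattening was studied when every price is judged against its own mean load. With the running average, sublinear regret is impossible unless the sparsity penalty makes price adjustment essentially useless. With window $W$, full information and no price penalty, the minimax regret is $\min\{T,(KW)^{4/5}T^{1/5},KW^2\}$ up to logarithmic factors. The $T^{1/5}$ upper bound holds uniformly over the penalty weights, whereas the $KW^2$ upper bound was proved only without a penalty. Extending it to all weights and closing the logarithmic gaps remain open.

## Appendix

*Proof of Lemma 2:* A random sequence is constructed, independently of the algorithm, with $\boldsymbol\theta_t\ge\mathbf 0$ and $|l_t|+\|\boldsymbol\theta_t\|_1\le20$. Dividing it by $20$ makes it admissible and divides the regret by $400$. It therefore suffices to bound the expected regret on this sequence from below.

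**1) Construction.** Split slots $1,\dots,T_0$ into $K'$ blocks of $Nh$ slots. Let $\zeta_t$ be independent uniform signs. Let $\chi_t$ be further independent uniform signs when $h$ divides $t$, and zero otherwise. Let $\mathcal F_t$ be generated by the signs up to slot $t$ and by the randomness of the algorithm. Starting from zero, define
$$M^{(1)}_t=\Big(1-\frac1h\Big)M^{(1)}_{t-1}+\gamma\zeta_t+\chi_t,\qquad M^{(2)}_t=\Big(1-\frac2h\Big)M^{(2)}_{t-1}-\chi_t .$$
Let $\tau$ be the first $t\le T_0$ with $|M^{(1)}_t|>8$, or $T_0$ if there is none. With sums over $i\in\{1,2\}$, put
$$c_i:=\frac{i\omega}{1+(1-\gamma)i\omega},\qquad D_t:=-\sum_ic_iM^{(i)}_t,\qquad\beta_t:=-\sum_ii\omega c_iM^{(i)}_{t-1}.$$
Since $\omega\le1/6$, one has $c_i\le i\omega$ and $c_2-c_1\ge\omega/2$.

The base load is specified through $l_t=M_{t-1}+\xi_t$. For $t\le\tau$ in block $k$, set
$$\xi_t=\zeta_t-\sum_ii\omega M^{(i)}_{t-1},\qquad\boldsymbol\theta_t=\Big(1-\frac{\beta_t\zeta_t}{1+\gamma c_1}\Big)\mathbf e_k. \tag{16}$$
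By induction, $M_t=M^{(1)}_t+M^{(2)}_t$ for $t\le\tau$. After slot $\tau$, set $\boldsymbol\theta_t=\mathbf 0$. Set $\xi_t=D_\tau/(1-(1-\gamma)^W)$ for $\tau<t\le\tau+W$, and $\xi_t=0$ thereafter. By (a), these $W$ slots lie within the horizon.

**2) Boundedness.** The signs $\chi_t$ contribute at most $1/(1-e^{-1})<2$ in magnitude to each $M^{(i)}_t$. In particular $|M^{(2)}_t|\le2$. For $t\le\tau$, it follows that
$$|M_{t-1}|\le10,\qquad|\xi_t|\le1+12\omega\le3,\qquad|\beta_t|\le16\omega^2<\tfrac12 .$$
So the nonzero elasticity lies in $[1/2,3/2]$. Next, $|M^{(1)}_\tau|\le10$, which gives $|M_\tau|\le12$ and $|D_\tau|\le14\omega$. After slot $\tau$, therefore, $|\xi_t|\le4$ and $|M_t|\le16$. Thus $|l_t|+\|\boldsymbol\theta_t\|_1\le20$ always.

The event $|M^{(1)}_t|>8$ requires $|\gamma\sum_{s\le t}(1-1/h)^{t-s}\zeta_s|>6$. This is impossible if $h=6W$. Otherwise, Hoeffding's inequality and (c) bound its probability by $2e^{-18W^2/h}\le1/(2T_0)$. Hence
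$$\Pr(\tau=T_0)\ge1/2. \tag{17}$$

**3) No causal policy improves on the zero price.** For any price sequence, let $u_t:=\boldsymbol\theta_t^\top\mathbf p_t$, let $\bar u_t$ be its mean as in (2), and let $v_t:=u_t-\bar u_{t-1}$. Then $x_t=\xi_t-v_t$, and the cost equals
$$\sum_t\xi_t^2-2\Gamma+\sum_tv_t^2,\qquad\Gamma:=\sum_t\xi_tv_t. \tag{18}$$

Since $v_{\tau+1+i}=-(1-\gamma)^i\bar u_\tau$, the slots after $\tau$ contribute exactly $-WD_\tau\bar u_\tau$ to $\Gamma$. Write this as a telescoping sum, and use $W\bar u_t=W\bar u_{t-1}+v_t$. With $z_t:=\xi_t-D_t$, the result is $\Gamma=\sum_{t\le\tau}X_t$, where
$$X_t:=z_t\boldsymbol\theta_t^\top\mathbf p_t-\bar u_{t-1}\big[z_t+W(D_t-D_{t-1})\big]. \tag{19}$$

The definition of $c_i$ gives $c_i(1-i/h)-i\omega=-i\omega c_i$. Hence, for $t\le\tau$,
$$\begin{aligned}z_t&=\beta_t+(1+\gamma c_1)\zeta_t-(c_2-c_1)\chi_t,\\W(D_t-D_{t-1})&=-\beta_t-c_1\zeta_t+W(c_2-c_1)\chi_t.\end{aligned} \tag{20}$$
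The event $\{t\le\tau\}$ and the quantities $\beta_t$, $\bar u_{t-1}$ and $\mathbf p_t$ are $\mathcal F_{t-1}$-measurable for any causal policy. By (20), the bracket in (19) has conditional mean zero. By (16) and (20),
$$\mathbb E[z_t\boldsymbol\theta_t\mid\mathcal F_{t-1}]=(\beta_t-\beta_t)\mathbf e_k=\mathbf 0 .$$
So the variables $X_t\mathbb I\{t\le\tau\}$ are bounded martingale differences, and $\mathbb E[\Gamma]=0$. By (18), every algorithm has expected cost at least $\mathbb E\sum_t\xi_t^2$.

**4) A price chosen in hindsight.** For $k\le K'$, let $\Gamma_k$ be the value of $\Gamma$ under the constant price $\mathbf e_k$. Under this price $\bar u_t=n_{t,k}$, the $k$-th entry of $\mathbf n_t$. By (19) and (20), $X_t$ is then affine in $\chi_t$, with slope
$$-(c_2-c_1)\big[\theta_{t,k}+(W-1)n_{t-1,k}\big]=-(c_2-c_1)Wn_{t,k}.$$
Suppose that $t\le\tau$ is a multiple of $h$ in block $k$. The elasticity of consumer $k$ has then been at least $1/2$ for the last $h$ slots, so $n_{t,k}\ge1/4$. Therefore
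$$\mathbb E[-\chi_tX_t\mid\mathcal F_{t-1}]\ge W\omega/8. \tag{21}$$

Let $Q_k$ be the sum of $-\chi_t$ over block $k$, stopped as soon as its magnitude reaches $2\sqrt N$. Then $|Q_k|\le3\sqrt N$. By Kolmogorov's maximal inequality, the sum is stopped with probability at most $1/4$.

Combine this with (17). At each of the $N$ multiples $t$ of $h$ in block $k$, with probability at least $1/4$, both $t\le\tau$ and the sum has not yet been stopped. Orthogonality of martingale differences and (21) give
$$\mathbb E[Q_k\Gamma_k]\ge NW\omega/32 .$$

For $\rho\in(0,1]$, choose the fixed price $p_k:=\rho Q_k/(3\sqrt N)$ for $k\le K'$, and $p_k:=0$ otherwise. Then $|p_k|\le\rho$. Let $H:=W\omega\sqrt N$. Since $\Gamma$ is linear in a fixed price, this price satisfies
$$\mathbb E[\Gamma]=\sum_{k\le K'}\mathbb E[p_k\Gamma_k]\ge\rho K'H/96. \tag{22}$$

**5) The quadratic term.** For this price, split $u_t$ into two parts, and split $v_t$ accordingly.

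The first part equals $p_k$ in block $k$ up to slot $\tau$, and is zero afterwards. Its total variation is at most $2\rho K'$. Since $v_t=(1-\gamma)v_{t-1}+u_t-u_{t-1}$, its share of $v$ has $\ell_1$ norm at most $2\rho K'W$. That share also has $\ell_\infty$ norm at most $2\rho$.

The second part has magnitude at most $16\rho\omega^2$ and is supported on at most $T_0$ slots. The map $u\mapsto v$ has $\ell_2$ operator norm at most $2$.

Condition (b) gives $W\le6H$ and $\omega^4Nh\le\sqrt2H$. Hence
$$\sum_tv_t^2\le8\rho^2K'W+2048\rho^2K'\omega^4Nh\le3000\rho^2K'H. \tag{23}$$

Combining step 3 with (18), (22) and (23), every algorithm satisfies
$$\mathbb E[R]\ge K'H\big(\rho/48-3000\rho^2\big).$$
Taking $\rho=1/288000$ completes the proof. ■
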